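\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bi}{\mathbf i}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large\bf Sharp minimax rates for bounded ANOVA regression models of fixed order with H\"older terms and any number of independent covariates.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.5cm
\noindent{\bf Abstract}---
In this work, we determine the minimax $L^2$-risk of a non-parametric ANOVA regression model, up to constants that depend neither on the sample size $n$ nor on the number $d$ of covariates. The regression function is bounded by a fixed constant, its interaction order $m$ is fixed, and its ANOVA terms lie in a fixed H\"older ball of smoothness $s>0$. No sparsity is assumed. For independent covariates with a common Beta law, Gaussian noise and $m\ge2$, the risk is of order
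$$
\min\Big\{1,\ d^m\eta_n,\ \Big(\frac{\eta_n}{\log^m n}\Big)^{\frac1{m+1}}+\Big(\frac{\log d}{n}\Big)^{\frac{2s}{4s+\gamma}}\Big\},\qquad \eta_n=n^{-\frac{2s}{2s+m}},\quad \gamma=\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor .
$$
Thus the usual factor $d^m$ saturates, the rate is then free of $d$ over an exponentially long range, and consistent estimation is possible exactly when $\log d=o(n)$. The upper bound only needs a noise with finite variance and a design with bounded density with respect to the product law. It is attained by an exhaustive search, not by a fast algorithm. The proof rests on two structural results, both sharp for small $\tau$ and large $d$. Every function of the model is within squared distance $\tau$ of a function of $O(\tau^{-1-\gamma/(2s)})$ variables, and the metric entropy of the model obeys an explicit bound with a logarithmic gain.

\section{Introduction}

In this work, we find the best possible accuracy of non-parametric regression under a truncated ANOVA decomposition, as a function of both the sample size and the dimension. The data are
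\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\ldots,n .
\end{equation}
Here the $X_i$ are i.i.d.\ with law $P$ on $I^d$, $I=[-1,1]$. The $\varepsilon_i$ are i.i.d., centered, independent of the design and of variance at most $\sigma^2$. Fix a probability measure $\mu$ on $I$, for instance the Beta law with density proportional to $(1-x^2)^\alpha$. Let $E_i$ denote integration of the $i$-th variable against $\mu$. The ANOVA terms of a continuous function $f$ are
$$
f_u=\prod_{i\in u}(\mathrm{Id}-E_i)\prod_{i\notin u}E_i\,f,\qquad u\subset[d]=\{1,\ldots,d\}.
$$
They are orthogonal in $L^2(\mu^{\otimes d})$ and their sum is $f$. For fixed $m\ge1$ and $s,K,L>0$, and for $d\ge m$, we study the class
\begin{equation}\label{class}
\F_d=\Big\{f\in C(I^d):\ \|f\|_\infty\le K,\quad f_u=0\mbox{ if }|u|>m,\quad \|f_u\|_{C^s}\le L\mbox{ if }1\le|u|\le m\Big\}.
\end{equation}

Models of this kind were introduced to avoid the curse of dimensionality. For fixed $d$, Stone \cite{Stone} obtained the $m$-dimensional rate $\eta_n=n^{-2s/(2s+m)}$. The dimension comes back, however, through the number of terms. Jebalia and Karoui \cite{JK}, whose work is our starting point, use least squares with Beta samples on the space $\mathcal P_{N,m,d}$. This space is spanned by the products of Jacobi polynomials of total degree at most $N$ that involve at most $m$ variables. Their risk bound, proved for a bounded $f$, has a variance term proportional to $\frac1n\sum_{k\le m}\binom dk\binom Nk$. Bhattacharya, Fan and Mukherjee \cite{BFM} work under the hypotheses \eqref{class} with a uniform $\mu$. They obtain the rate $d^m\eta_n$ up to logarithms, and they impose sparsity in high dimension.

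There are indications that the bound $\|f\|_\infty\le K$ changes this picture. For sparse additive models over Sobolev classes, Raskutti, Wainwright and Yu \cite{RWY} proved upper bounds showing that it leads to faster rates. When $m=1$, it amounts to an $\ell_1$ constraint on the terms, and related constraints are studied in \cite{TZ,YZ}. On the discrete cube, a bounded polynomial of degree $m$ is close to a function of few variables \cite{DFKO,OZ}. Eskenazis and Ivanisvili \cite{EI} used the Bohnenblust--Hille inequality to learn such a polynomial with squared error $\tau$ from $O(\tau^{-m-1}\log d)$ samples; see \cite{DGMMM} for larger finite alphabets. In \cite{EIS}, the coefficient of $\log d$ in the metric entropy of this discrete class is placed between a constant and $O(\tau^{-2})$. To our knowledge, the minimax rate over \eqref{class} with growing $d$ has not been determined for any $m\ge2$.\\

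To describe our result, put $\chi=0$ if $m=1$ and $\chi=1$ if $m\ge2$. Let
$$
\gamma=\max_{0\le j\le m-1}j(m+1-j),
$$
so that $\gamma=0$ if $m=1$ and $\gamma=\lfloor(m+1)^2/4\rfloor$ if $m\ge2$. For $n\ge3$, define
\begin{equation}\label{rate}
\tau_1=\Big(\frac{\eta_n}{\log^{m\chi}n}\Big)^{\frac1{m+1}},\qquad
\tau_2=\Big(\frac{\log d}{n}\Big)^{\frac{2s}{4s+\gamma}},\qquad
\rho(n,d)=\min\big\{1,\ d^m\eta_n,\ \tau_1+\tau_2\big\}.
\end{equation}
Assume that $P=\mu^{\otimes d}$, that the noise is Gaussian, and that $\mu$ dominates a multiple of Lebesgue measure on some interval, as every Beta law does. We prove that for all $n\ge3$ and $d\ge m$,
\begin{equation}\label{main}
c\,\rho(n,d)\ \le\ \inf_{\widehat f}\,\sup_{f\in\F_d}\E\|\widehat f-f\|^2_{L^2(P)}\ \le\ C\,\rho(n,d),
\end{equation}
where $c,C>0$ depend only on $m,s,K,L,\mu,\sigma$. The upper bound holds for every $\mu$, every noise of finite variance and every design with $P\le\kappa\,\mu^{\otimes d}$ for a fixed $\kappa$. We do not track the dependence of the constants on $m$, and our estimator is not computationally efficient.

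The rate \eqref{rate} has three regimes. The familiar rate $d^m\eta_n$ is correct only up to $d\approx(\eta_n\log^\chi n)^{-1/(m+1)}$. From there until $\log d$ is a power of $n$, the risk is of order $\tau_1$, and additional covariates do not cost even a logarithmic factor. For $m\ge2$, the logarithm in $\tau_1$ is a gain. In the last regime, the difficulty is to locate the relevant variables. For $m\ge2$, the exponent of this term depends on the smoothness, unlike the selection term of sparse models \cite{RWY}. The reason is that some continuous covariates can act as an address that decides which of the other covariates are read. We show that $C\tau^{-1-\gamma/(2s)}$ variables always suffice for a squared error $\tau$, and that such address functions need this many.\\

The plan of the paper is the following. Section 2 collects classical tools and pointwise estimates for the ANOVA terms of a bounded function. In section 3, we bound the number of relevant variables. Section 4 is devoted to the metric entropy of $\F_d$. In section 5, we construct the estimator, prove the upper bound in \eqref{main}, and show that for $P=\mu^{\otimes d}$ the estimator may be taken in $\mathcal P_{N,m,d}$. Section 6 contains the lower bounds and the exact rate under an additional sparsity assumption. Section 7 gives examples.

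\section{Mathematical preliminaries and estimates for ANOVA terms}

The letters $C,c$ denote positive constants that may change from line to line. In sections 2 to 4, they depend only on $m,s,K,L$. Later they may also depend on $\kappa$, $\sigma$ and, in the lower bounds, on $\mu$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu^{\otimes d})$. The number $\mathcal N(\F,\delta)$ is the least number of closed $\delta$-balls of this norm, centered in $\F$, that cover $\F$. For a vector or a tensor $A$, $|A|$ is its Euclidean norm, and $A\one_E$ is obtained by setting to zero the entries outside the index set $E$. If $q$ is the largest integer strictly smaller than $s$, then
$$
\|g\|_{C^s}=\max_{|\beta|\le q}\|\partial^\beta g\|_\infty+\max_{|\beta|=q}\,\sup_{y\ne y'}\frac{|\partial^\beta g(y)-\partial^\beta g(y')|}{|y-y'|^{s-q}} .
$$

\subsection{Mathematical preliminaries}

Let $\xi^1,\xi^2,\ldots$ be independent and uniform on $\{-1,1\}^k$. For $A\in(\R^k)^{\otimes p}$ with $p\le m$, put $A[\xi]=\langle A,\xi^1\otimes\cdots\otimes\xi^p\rangle$, so that $\E A[\xi]^2=|A|^2$. We use the following three results; see \cite[Chapter 4]{LT} and \cite[Chapter 6]{Tal}. The first is Kahane's inequality applied $p$ times.\\

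\noindent{\bf Kahane--Khintchine inequality:} For every finite family $(A_y)$ in $(\R^k)^{\otimes p}$,
\begin{equation}\label{KK}
\max_y|A_y|\le\big(\E\max_yA_y[\xi]^2\big)^{1/2}\le C\,\E\max_y|A_y[\xi]| .
\end{equation}

\noindent{\bf Contraction principle:} Let $(a_y)$ be a finite family in $\R^k$. If a $1$-Lipschitz function vanishing at $0$ is applied to all coordinates of all the $a_y$, then $\E\max_y\langle a_y,\xi^1\rangle$ does not increase.\\

\noindent{\bf Sudakov minoration for random signs (Talagrand):} There is an absolute constant $C_0\ge1$ with the following property. If $a_1,\ldots,a_R\in\R^k$ have mutual distances at least $\delta$ and coordinates bounded by $\theta$, then
$$
\E\max_y\langle a_y,\xi^1\rangle\ge C_0^{-1}\min\big\{\delta\sqrt{\log R},\ \delta^2/\theta\big\}.
$$

We also need two standard facts on H\"older functions. Divide $I$ into $N$ equal intervals and take $q+1$ equally spaced interior points in each of them. Call $G_N$ the set of these points. Let $U_N$ be the piecewise interpolation of degree $q$ at $G_N$, applied in each variable of a function on $I^r$, $r\le m$. Since $U_N$ reproduces Taylor polynomials on each cell,
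\begin{equation}\label{interp}
U_Ng(z)=\sum_{y\in G_N^r}\alpha_y(z)g(y),\qquad\sum_y|\alpha_y(z)|\le C,\qquad\|g-U_Ng\|_\infty\le CN^{-s}\|g\|_{C^s}.
\end{equation}
Moreover, $U_{N'}U_N=U_N$ when $N$ divides $N'$.

\begin{lemma}\label{lm:GN}
If $1\le j\le m$ and $0\ne g\in C^s(I^j)$, then $\int_{I^j}|g(y)|\,dy\ge c\,\|g\|_\infty^{1+j/s}\,\|g\|_{C^s}^{-j/s}$.
\end{lemma}

\begin{proof}
Let $a=\|g\|_\infty=|g(y_0)|$. Take a cube in $I^j$ that contains $y_0$ and has side $h=\theta(a/\|g\|_{C^s})^{1/s}$, where $0<\theta\le1$. On this cube, $g$ is within $C\theta^sa$ of its Taylor polynomial $T$ of degree $q$ at $y_0$. By scaling and the equivalence of norms on polynomials, the mean of $|T|$ over the cube is at least $c|T(y_0)|=ca$. For a small constant $\theta$, we get $\int|g|\ge cah^j/2$.
\end{proof}

\subsection{Estimates for ANOVA terms}

The estimates of this paragraph combine polarization with Littlewood's mixed norm argument. These ideas are classical, see \cite{Blei}, and were used on the discrete cube in \cite{OZ}.

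An {\em array of order $r$} is a family $F=(F_\bi)_{\bi\in[k]^r}$ of bounded Borel functions on $I^r$. Its value $F(z)$ at $z\in I^r$ is a tensor. We set
$$
\|F\|_*=\sup\Big|\sum_{\bi\in[k]^r}\int_{I^r}F_\bi\;d\nu^1_{i_1}\cdots d\nu^r_{i_r}\Big|,
$$
where the supremum is over all signed measures $\nu^l_i$ on $I$ of total variation at most $1$. The univariate interpolation acts boundedly on measures by duality. Hence its entrywise action satisfies $\|U_NF\|_*\le C\|F\|_*$.

For $f\in\F_d$ and $1\le r\le m$, define the array $F^{(r)}$ as follows. If $i_1,\ldots,i_r$ are distinct, $F^{(r)}_\bi(z)$ is the value of $f_{\{i_1,\ldots,i_r\}}$ at $x_{i_1}=z_1,\ldots,x_{i_r}=z_r$. Otherwise, $F^{(r)}_\bi=0$. In the other direction, put
$$
T_rF(x)=\sum_{i_1<\cdots<i_r}\ \prod_{l=1}^r(\mathrm{Id}-E_{i_l})\,F_\bi(x_{i_1},\ldots,x_{i_r}).
$$
The summands are orthogonal and centering is a contraction of $L^2$. Therefore
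\begin{equation}\label{Tr}
T_rF^{(r)}=\sum_{|u|=r}f_u,\qquad\|T_rF\|_\mu^2\le\int_{I^r}|F(z)|^2\,d\mu^{\otimes r}(z).
\end{equation}

\begin{lemma}\label{lm:dec}
For $f\in\F_d$ and $1\le r\le m$, we have $\|F^{(r)}\|_*\le C$.
\end{lemma}

\begin{proof}
By the Jordan decomposition, it suffices to consider nonnegative measures $\nu_i^l$. For $t\in[0,1/r]^r$, let $\nu_i=\sum_lt_l\nu^l_i$ and $\widetilde\nu_i=\nu_i+(1-\nu_i(I))\mu$. Each $\widetilde\nu_i$ is a probability measure. Since $E_if_u$ vanishes identically for $i\in u$,
$$
\int f\,d\widetilde\nu_1\cdots d\widetilde\nu_d=\sum_{|u|\le m}\int f_u\prod_{i\in u}d\nu_i .
$$
This is a polynomial in $t$ of degree at most $m$, bounded by $K$ on $[0,1/r]^r$. Its coefficients are thus bounded by $C$. The coefficient of $t_1\cdots t_r$ is the sum in the definition of $\|F^{(r)}\|_*$.
\end{proof}

Given an array $F$ and points $x_j^l\in I$, consider the slices
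$$
A^i_y=\Big(F_{j_1,\ldots,j_{r-1},i}\big(x^1_{j_1},\ldots,x^{r-1}_{j_{r-1}},y\big)\Big)_{j_1,\ldots,j_{r-1}},\qquad i\in[k],\ y\in I .
$$
For each realization of the signs, take $\nu^l_j=\xi^l_j\delta_{x^l_j}$ for $l<r$ and $\nu^r_i=\pm\delta_{y_i}$. The point $y_i$ and its sign can be optimized separately for each $i$. Together with \eqref{KK}, this gives
\begin{equation}\label{mixed}
\sum_i\E\sup_y|A^i_y[\xi]|\le\|F\|_*,\qquad\sum_i\sup_y|A^i_y|\le C\|F\|_* .
\end{equation}
The same holds in each of the other $r-1$ directions.

\begin{corollary}\label{cor:mixed}
(i) For $f\in\F_d$, let $Q_i(x)=\sum_{u\ni i}f_u(x)^2$, and let $Q_i^*(x)$ be the supremum of $Q_i(x)$ over the coordinate $x_i$. Then $\sum_iQ_i^*(x)^{1/2}\le C$ for every $x\in I^d$.

(ii) If $F$ has order $r\le m$, $\|F\|_*\le1$ and $\|F_\bi\|_\infty\le a$ for all $\bi$, then $|F(z)|^2\le Ca^{2/(r+1)}$ for every $z$.
\end{corollary}

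\begin{proof}
For (i), apply \eqref{mixed} to $F^{(r)}$ with $x^l_j=x_j$, and sum over $r$. For (ii), take $x^l_j=z_l$ and $\tau=a^{2/(r+1)}$. In each direction, the slices of $F(z)$ of norm at most $\tau$ have total squared norm at most $C\tau$, and there are at most $C/\tau$ other slices. Hence $|F(z)|^2\le C\tau+C\tau^{-r}a^2\le C\tau$.
\end{proof}

\section{The number of relevant variables of a bounded ANOVA model}

For $S\subset[d]$, let $f^S=\sum_{u\subset S}f_u=\prod_{i\notin S}E_if$. This is the best $L^2(\mu^{\otimes d})$ approximation of $f$ by a function of the variables in $S$. It belongs to $\F_d$ whenever $f$ does.

Corollary \ref{cor:mixed} says that about $1/\tau$ variables matter at each point $x$. But these variables may change with $x$. The next theorem measures how much they can change. The conditional sums $W_A$ in its proof are borrowed from moment inequalities for $U$-statistics and polynomials \cite{GLZ,KV}.

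\begin{theorem}\label{th:junta}
Let $\mu$ be any probability measure on $I$. For every $f\in\F_d$ and $0<\tau\le1$, there is $S\subset[d]$ such that
$$
|S|\le C\,\tau^{-1-\frac{\gamma}{2s}},\qquad\|f-f^S\|_\mu^2\le\tau .
$$
\end{theorem}

\begin{proof}
It is enough to reach the error $C\tau$. Let $\bar\mu$ be the average of $\mu$ and the uniform law on $I$. In this proof, $X$ has law $\bar\mu^{\otimes d}$. Conditional expectations are defined at every point, by integrating the remaining coordinates. All sets $u,v,A,B$ are nonempty with at most $m$ elements. Put $q_u=f_u^2$, so that $\|f_u\|_\mu^2\le2^m\E q_u$.\\

\noindent{\em Step 1: a truncation.} Let $H(x)=\{i:Q_i(x)>\tau^2\}$. By Corollary \ref{cor:mixed}(i),
\begin{equation}\label{heavy}
|H(x)|\le\frac C\tau,\qquad\sum_{u\not\subset H(x)}q_u(x)\le\sum_{i\notin H(x)}Q_i(x)\le C\tau .
\end{equation}
Define $p_u(x_u)=\PP(u\subset H(X)\mid X_u=x_u)$ and $\widetilde q_u=q_u\one_{\{p_u\ge1/2\}}$. The function $\widetilde q_u$ depends only on $x_u$. Since $q_u-\widetilde q_u\le2q_u(1-p_u)$,
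\begin{equation}\label{trunc}
\sum_u\E(q_u-\widetilde q_u)\le2\,\E\sum_{u\not\subset H(X)}q_u(X)\le C\tau .
\end{equation}
Set $\widetilde Q_i=\sum_{u\ni i}\widetilde q_u$ and
$$
W_A(x_A)=\sum_{v\supset A}\E[\widetilde q_v\mid X_A=x_A],\qquad w_i=\max_{A\ni i}\,\sup_{x_A}W_A(x_A),\qquad S=\{i:w_i>\tau^2\}.
$$
For $u\ni i$, group the sets $v\ni i$ according to $B=u\cap v$. By independence,
\begin{equation}\label{cond}
\E[\widetilde Q_i\mid X_u=x_u]\le\sum_{i\in B\subset u}W_B(x_B)\le2^mw_i\qquad\mbox{for every }x_u .
\end{equation}

\noindent{\em Step 2: the error.} Multiplying \eqref{cond} by $\widetilde q_u$, integrating and summing over $u\ni i$, we get $\E\widetilde Q_i^2\le2^mw_i\,\E\widetilde Q_i$. H\"older's inequality gives $(\E\widetilde Q_i)^3\le(\E\widetilde Q_i^{1/2})^2\,\E\widetilde Q_i^2$. Hence $\E\widetilde Q_i\le(2^mw_i)^{1/2}\,\E Q_i^{1/2}$, and
$$
\sum_{u\not\subset S}\E\widetilde q_u\le\sum_{i\notin S}\E\widetilde Q_i\le C\tau\sum_i\E Q_i^{1/2}\le C\tau .
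$$
With \eqref{trunc}, this shows that $\|f-f^S\|_\mu^2\le C\tau$.\\

\noindent{\em Step 3: the size of $S$.} By Corollary \ref{cor:mixed}(i), it suffices to prove that
\begin{equation}\label{goal}
\E\,Q_i^*(X)^{1/2}\ge c\,\tau^{1+\frac\gamma{2s}}\qquad\mbox{for all }i\in S .
\end{equation}
Fix $i\in S$. Choose $A\ni i$ and $x_A$ with $W:=W_A(x_A)>w_i/2$, and let $j=|A|-1\le m-1$. Put
$$
Z=\sum_{v\supset A}\widetilde q_v(X)\,\one_{\{v\subset H(X)\}},
$$
and let $\E'$ be the expectation given $X_A=x_A$. Conditioning each term on $X_v$ and using \eqref{cond}, we obtain
$$
\E'Z=\sum_{v\supset A}\E'[\widetilde q_vp_v]\ge\frac W2,\qquad
\E'Z^2\le\sum_{v\supset A}\E'[\widetilde q_v\widetilde Q_i]\le2^mw_iW\le2^{m+1}W^2 .
$$
By the Paley--Zygmund inequality, $Z\ge W/4>\tau^2/8$ for all $x_{A^c}$ in a set $\Omega$ of probability at least $2^{-m-5}$.

Fix $x=(x_A,x_{A^c})$ with $x_{A^c}\in\Omega$, and let $\mathcal V=\{v:A\subset v\subset H(x),\ |v|\le m\}$. By \eqref{heavy}, $|\mathcal V|\le C\tau^{-(m-1-j)}$. The vector $(f_v(x))_{v\in\mathcal V}$ has norm at least $\tau/3$. Let $(b_v)$ be the unit vector in its direction. For $y\in I^j$, let $x^y$ be $x$ with the coordinates in $A\setminus\{i\}$ replaced by $y$, and put $g(y)=\sum_{v\in\mathcal V}b_vf_v(x^y)$. By the Cauchy--Schwarz inequality,
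$$
\|g\|_\infty\ge\frac\tau3,\qquad\|g\|_{C^s}\le L|\mathcal V|^{1/2}\le C\tau^{-\frac{m-1-j}2},\qquad|g(y)|\le Q_i^*(x^y)^{1/2}.
$$
Lemma \ref{lm:GN} and $d\bar\mu\ge dy/4$ now yield
$$
\int Q_i^*(x^y)^{1/2}\,d\bar\mu^{\otimes j}(y)\ge c\,\tau^{1+\frac js+\frac{j(m-1-j)}{2s}}=c\,\tau^{1+\frac{j(m+1-j)}{2s}}\ge c\,\tau^{1+\frac\gamma{2s}} .
$$
For $j=0$, there is no integration and this bound is immediate. Finally, $Q_i^*$ does not depend on $x_i$. Integrating over $x_{A^c}\in\Omega$ therefore gives \eqref{goal}.
\end{proof}

\section{Metric entropy of the bounded ANOVA class}

Counting all the coefficients on the variables given by Theorem \ref{th:junta} would give a bound that is far too large. We show instead that, for $m\ge2$, only about $(\tau\log(1/\tau))^{-m}$ terms need a full description at each point of a grid. The other terms are compressed by random sampling, in the spirit of Maurey's empirical method \cite{Pisier}. The following notion keeps track of the cost.

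\begin{definition}
A $D$-library is a random family of at most $e^D$ linear subspaces of dimension at most $D$, defined on a finite probability space. A random vector belongs to the library if, for each outcome, it lies in one of these subspaces.
\end{definition}

A linear image of a $D$-library is a $D$-library. The pairwise sums of the subspaces of a $D$-library and of an independent $D'$-library form a $(D+D')$-library. So does the union of $e^{D'}$ independent $D$-libraries.

\begin{lemma}\label{lm:lib}
Let $D\ge1$. Suppose that there is a $D$-library such that every $f\in\F_d$ admits a random $\widehat f$ belonging to it with $\E\|f-\widehat f\|_\mu^2\le\delta^2/32$. Then $\log\mathcal N(\F_d,\delta)\le\log\mathcal N(\F_d,2\delta)+4D$.
\end{lemma}

\begin{proof}
Let $\mathcal Q\subset\F_d$ be a finite $\delta$-separated set contained in a ball of radius $2\delta$. By Markov's inequality and averaging, there is an outcome for which at least half of $\mathcal Q$ is within $\delta/4$ of the union of the subspaces. Consider the points that are this close to one given subspace. Their orthogonal projections on it are $\delta/2$-separated and lie in a ball of radius $2\delta$, so there are at most $9^D$ of them. Thus $|\mathcal Q|\le2(9e)^D\le e^{4D}$. It remains to take a maximal such $\mathcal Q$ in each ball of a $2\delta$-covering.
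\end{proof}

In the next three statements, $G\subset I$ is a finite set, $R\ge3$ is an integer and $\lambda=\log R$.

\begin{lemma}\label{lm:sud}
Let $a_y\in\R^k$ for $y\in G$, and let $b=\E\max_y|\langle a_y,\xi^1\rangle|$. Then $a_y=a_y^{(1)}+a_y^{(2)}+a_y^{(3)}$, where the map $y\mapsto a_y^{(1)}$ takes at most $R$ values, each $a^{(2)}_y$ has at most $C\lambda^2$ nonzero coordinates, and
$$
|a^{(1)}_y|+|a^{(2)}_y|\le Cb,\qquad|a^{(3)}_y|\le Cb/\sqrt\lambda .
$$
\end{lemma}

\begin{proof}
We may assume $b>0$. By \eqref{KK}, $|a_y|\le Cb$. Let $\bar a_y$ be obtained by clipping each coordinate of $a_y$ to $[-b/\lambda,b/\lambda]$. Then $a_y^{(2)}=a_y-\bar a_y$ has at most $C\lambda^2$ nonzero coordinates. By the contraction principle, $\E\max_y\langle\bar a_y,\xi^1\rangle\le b$. Put $\delta=2C_0b/\sqrt\lambda$. If $R$ of the $\bar a_y$ were $\delta$-separated, the Sudakov minoration would give $b\ge2b$. So a maximal $\delta$-separated subfamily has fewer than $R$ elements. Let $a_y^{(1)}$ be an element of it nearest to $\bar a_y$, and let $a_y^{(3)}=\bar a_y-a^{(1)}_y$.
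\end{proof}

\begin{lemma}\label{lm:comp}
Let $1\le p\le m$ and $h\ge1$. In the space of families $(A_y)_{y\in G}$ of tensors of $(\R^k)^{\otimes p}$, there is a $D$-library with
$$
D\le C\lambda^3h^{p-1}\big(Rh+|G|\log(2k)\big)
$$
and with the following property. For every family $(A_y)$, with $w=\E\max_y|A_y[\xi]|$, there is $(\widehat A_y)$ belonging to the library such that
$$
\E\big|(A_y-\widehat A_y)\one_E\big|^2\le Cw^2/\lambda
$$
for all $y\in G$ and all sets $E=E_1\times\cdots\times E_p$ with $|E_l|\le h$.
\end{lemma}

\begin{proof}
View $A_y$ as a $k\times k^{p-1}$ matrix. Let $t=\xi^2\otimes\cdots\otimes\xi^p$, with $t=1$ if $p=1$. The coordinates of $t$ are orthonormal random signs, so $A_y=\E[(A_yt)t^T]$. For each value of $t$, apply Lemma \ref{lm:sud} to the vectors $a_y(t)=A_yt$. The corresponding $b(t)$ satisfies $\E b(t)^2\le Cw^2$ by \eqref{KK}.

Let $J=\lceil\lambda h^{p-1}\rceil$ and $J'=\lceil\lambda h\rceil$. Draw independently copies $t_1,\ldots,t_J$ of $t$ and copies $\zeta_1,\ldots,\zeta_{J'}$ of $\xi^1$. Set
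$$
B_y^{(e)}=\frac1J\sum_{j=1}^Ja_y^{(e)}(t_j)\,t_j^T\quad(e=1,2),\qquad\Xi=\frac1{J'}\sum_{j=1}^{J'}\zeta_j\zeta_j^T,\qquad\widehat A_y=\Xi B_y^{(1)}+B_y^{(2)} .
$$
Then
$$
A_y-\widehat A_y=\E\big[a_y^{(3)}(t)\,t^T\big]+\sum_{e=1}^2\big(\E B_y^{(e)}-B_y^{(e)}\big)+(\mathrm{Id}-\Xi)B_y^{(1)} .
$$
By Bessel's inequality, the first term has squared norm at most $\E|a^{(3)}_y(t)|^2\le Cw^2/\lambda$. Let $E'=E_2\times\cdots\times E_p$. Each column of $B_y^{(e)}-\E B_y^{(e)}$ has mean squared norm at most $Cw^2/J$. The columns indexed by $E'$ thus contribute at most $Cw^2/\lambda$ in total. Bessel's inequality also gives $|\E B_y^{(1)}|^2\le Cw^2$, so that $\E|B^{(1)}_y\one_{[k]\times E'}|^2\le Cw^2$. For a fixed vector $v$, each coordinate of $(\mathrm{Id}-\Xi)v$ has second moment at most $|v|^2/J'$. As $\Xi$ is independent of $B_y^{(1)}$, the last term contributes at most $(h/J')Cw^2\le Cw^2/\lambda$ on $E$.

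We now describe the library. Fix the $t_j$ and the $\zeta_j$. Choose maps $\pi_j:G\to[R]$ and sets $\Sigma_{y,j}\subset[k]$ of size at most $C\lambda^2$. Consider all the families
$$
y\mapsto\sum_{j=1}^J\big(v_{j,\pi_j(y)}+v'_{y,j}\big)t_j^T,\qquad v_{j,1},\ldots,v_{j,R}\in\mathrm{Span}\{\zeta_1,\ldots,\zeta_{J'}\},\quad\mathrm{supp}\,v'_{y,j}\subset\Sigma_{y,j}.
$$
They form a subspace of dimension at most $J(RJ'+C|G|\lambda^2)$. The logarithm of the number of choices is at most $J|G|(\lambda+C\lambda^2\log(2k))$. This collection of subspaces does not depend on $(A_y)$, and $(\widehat A_y)$ lies in one of them.
\end{proof}

\begin{proposition}\label{prop:grid}
Let $2\le r\le m$ and $0<\tau\le1$. There is a number
$$
D\le C\lambda^3\log(2k)\;|G|^r\tau^{-r}\big(\tau+R/|G|\big)
$$
for which one can find a $D$-library of maps $G^r\to(\R^k)^{\otimes r}$, and a list of at most $e^D$ maps $z\mapsto\mathcal C(z)\subset[k]^r$ with $|\mathcal C(z)|\le(\tau\lambda)^{-r}$, with the following property. For every array $F$ of order $r$ with $\|F\|_*\le1$, there are $\mathcal C$ in the list and $\widehat F$ belonging to the library such that
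$$
\E\big|F(z)-F(z)\one_{\mathcal C(z)}-\widehat F(z)\big|^2\le C\tau\qquad\mbox{for all }z\in G^r .
$$
\end{proposition}

\begin{proof}
Write $z_{-l}$ for $z$ without its $l$-th coordinate. Let $l\in[r]$, $z'\in G^{r-1}$, $i\in[k]$ and $y\in G$. We denote by $A^{l,z',i}_y$ the slice $i_l=i$ of $F(z)$, where $z_{-l}=z'$ and $z_l=y$. Put
$$
w(l,z',i)=\E\max_{y\in G}\big|A_y^{l,z',i}[\xi]\big| .
$$
By \eqref{mixed}, $\sum_iw(l,z',i)\le1$. Call the triple $(l,z',i)$ {\em small} if $w\le\tau$, {\em medium} if $\tau<w\le\tau\lambda$, and {\em large} otherwise. For each $(l,z')$, at most $1/\tau$ indices are not small and at most $1/(\tau\lambda)$ are large. The logarithm of the number of possible classifications is therefore at most $r|G|^{r-1}\tau^{-1}\log(2k+1)$.

Let $\mathcal H(z)$ be the set of $\bi$ such that none of the triples $(l,z_{-l},i_l)$ is small. Let $\mathcal C(z)$ be the set of $\bi$ such that all of them are large. Both are product sets determined by the classification. Their factors have at most $1/\tau$ and $1/(\tau\lambda)$ elements, respectively.

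Apply Lemma \ref{lm:comp} with $p=r-1$ and $h=1/\tau$ to each medium triple. For $\bi\in\mathcal H(z)\setminus\mathcal C(z)$, let $l$ be the first direction for which $(l,z_{-l},i_l)$ is medium. Define $\widehat F_\bi(z)$ as the entry $\bi_{-l}$ of $\widehat A^{\,l,z_{-l},i_l}_{z_l}$. All other entries of $\widehat F(z)$ are zero. We use \eqref{KK} for the small slices. For the medium ones, we take for $E$ the product of the other factors of $\mathcal H(z)$. The expected squared error at $z$ is then at most
$$
C\sum_{l=1}^r\Big(\sum_{i\ \mathrm{small}}w(l,z_{-l},i)^2+\frac1\lambda\sum_{i\ \mathrm{medium}}w(l,z_{-l},i)^2\Big)\le C\tau .
$$
For a fixed classification, $\widehat F$ is a linear function of at most $r|G|^{r-1}/\tau$ families $(\widehat A_y)$. It thus belongs to a library with parameter
$$
C|G|^{r-1}\tau^{-1}\cdot\lambda^3\tau^{-(r-2)}\big(R/\tau+|G|\log(2k)\big).
$$
The union over all classifications gives the result.
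\end{proof}

For $0<\tau\le1/3$, put $\ell=\log(1/\tau)$ and
$$
\Psi_1(\tau)=\tau\big(\tau^{m+1}\ell^{m\chi}\big)^{-\frac{2s+m}{2s}},\qquad\Psi(\tau)=\Psi_1(\tau)+\tau^{-1-\frac\gamma{2s}}\log d .
$$

\begin{theorem}\label{th:entropy}
For every probability measure $\mu$ on $I$, every $d\ge m$ and every $0<\tau\le1/3$,
$$
\log\mathcal N(\F_d,\sqrt\tau)\le C\,\Psi(\tau).
$$
\end{theorem}

\begin{proof}
We construct a $C\Psi(\tau)$-library that approximates each $f\in\F_d$ with mean squared error $C\tau$. This is enough. Indeed, for a small constant $c$, Lemma \ref{lm:lib} then gives
$$
\log\mathcal N(\F_d,\delta)\le\log\mathcal N(\F_d,2\delta)+C\Psi(c\delta^2),\qquad\delta\le K,
$$
while $\mathcal N(\F_d,\delta)=1$ for $\delta\ge K$. We sum over $\delta=2^j\sqrt\tau\le K$ and use $\Psi(c4^j\tau)\le C2^{-j}\Psi(\tau)$.

By Theorem \ref{th:junta}, we may replace $f$ by $f^S$, where $|S|=k=\min\{d,\lceil C\tau^{-1-\gamma/(2s)}\rceil\}$. The union over the choices of $S$ adds at most $k\log d$ to the parameter of the library. So we may assume that $f\in\F_k$, with $\log(2k)\le C\ell$, and we look for a $C\Psi_1(\tau)$-library. The constant term costs one dimension. By \eqref{Tr}, it suffices to approximate each $F=F^{(r)}$ with mean squared error $C\tau$ at every $z\in I^r$. Recall that $\|F\|_*\le C$.\\

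\noindent{\em The case $r=1$.} By \eqref{mixed}, $\sum_i\|F_i\|_\infty\le C$. Discard the entries with $\|F_i\|_\infty\le\tau$. At most $C/\tau$ entries remain, and we replace them by $U_NF_i$ with $N=\lceil\tau^{-1/s}\rceil$. The squared error is at most $C\tau$. The parameter of the library is at most $C\tau^{-1}(N+\ell)\le C\tau^{-1-1/s}\le C\Psi_1(\tau)$.\\

\noindent{\em The case $r\ge2$.} Let
$$
N_0=\big\lceil(\tau^{r+1}\ell^r)^{-\frac1{2s}}\big\rceil,\qquad N_1=N_0\big\lceil\ell^{\frac r{2s}}\big\rceil,\qquad R=\big\lceil3\tau^{-\frac1{4s}}\big\rceil,\qquad D_r=\Big(\frac{N_0}{\tau\ell}\Big)^r .
$$
Then $c\ell\le\lambda\le C\ell$. Since $\tau\ell<1$, we have $N_0\ge\tau^{-1/(2s)}$ and
$$
D_r\le C\tau(\tau^{r+1}\ell^r)^{-\frac{2s+r}{2s}}\le C\Psi_1(\tau).
$$
For $G=G_{N_0}$ and for $G=G_{N_1}$, the parameter of Proposition \ref{prop:grid} is at most $C\ell^{C}(\tau+\tau^{1/(4s)})D_r\le CD_r$. Put $F'=F-U_{N_0}F$ and write
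$$
F=U_{N_0}F+U_{N_1}F'+(F-U_{N_1}F).
$$
By \eqref{interp} and Minkowski's inequality, a mean squared error $C\tau$ at all grid points gives a mean squared error $C\tau$ at every $z$ after interpolation. We treat the three terms in turn, dividing the arrays by a constant where needed.

For the first term, apply Proposition \ref{prop:grid} to $F$ on $G_{N_0}$. The map $z\mapsto F(z)\one_{\mathcal C(z)}$ lies in a coordinate subspace determined by $\mathcal C$, of dimension at most $|G_{N_0}|^r(\tau\lambda)^{-r}\le CD_r$. Adding these subspaces to the library gives a $CD_r$-library that approximates $U_{N_0}F$.

For the second term, apply the proposition to $F'$ on $G_{N_1}$. We have $\|F'\|_*\le C$, and the entries of $F'$ are bounded by $CN_0^{-s}$. Hence
$$
|F'(z)\one_{\mathcal C(z)}|^2\le C(\tau\ell)^{-r}N_0^{-2s}\le C\tau .
$$
So this part can be dropped, and the library of the proposition suffices.

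For the third term, $\|F-U_{N_1}F\|_*\le C$ and the entries are bounded by $CN_1^{-s}\le C\tau^{(r+1)/2}$. By Corollary \ref{cor:mixed}(ii), its squared norm is at most $C\tau$ at every $z$. We approximate it by zero.
\end{proof}

\section{$L^2$-risk error of the regression estimator}

Our estimator selects an element of a finite set $\mathcal G$ by the minmax median-of-means rule of Lecu\'e and Lerasle \cite{LL}. Let $B=\lceil8\log(n|\mathcal G|^2)\rceil$, and form $B$ disjoint blocks of $\lfloor n/B\rfloor$ observations. For $g,h\in\mathcal G$, let $M(g,h)$ be a median of the $B$ block averages of $(Y_i-g(X_i))^2-(Y_i-h(X_i))^2$. We take
\begin{equation}\label{est}
\widehat f\in\arg\min_{g\in\mathcal G}\ \max_{h\in\mathcal G}M(g,h).
\end{equation}
If $B>n$, we take any element of $\mathcal G$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$.

\begin{lemma}\label{lm:mom}
If $f$ and the elements of $\mathcal G$ are bounded by $K$, then for any design law $P$,
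$$
\E\|\widehat f-f\|_P^2\le C\min_{g\in\mathcal G}\|g-f\|_P^2+C(\sigma^2+K^2)\frac{\log(n|\mathcal G|)}n .
$$
\end{lemma}

\begin{proof}
The claim is trivial if $B>n$. Let $e_g=\|g-f\|_P$. The variable $(Y-g(X))^2-(Y-h(X))^2$ has mean $e_g^2-e_h^2$ and second moment at most $(4\sigma^2+16K^2)\|g-h\|_P^2$. Put $\theta^2=32(\sigma^2+4K^2)B/n$. By Chebyshev's inequality, a block average deviates from its mean by more than $\theta(e_g+e_h)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. Hence, with probability at least $1-1/n$, this happens for no pair $(g,h)$. On this event, if $g_0$ minimizes $e_g$,
$$
e_{\widehat f}^2-e_{g_0}^2-\theta(e_{\widehat f}+e_{g_0})\le M(\widehat f,g_0)\le\max_hM(g_0,h)\le e_{g_0}^2+\theta e_{g_0}+\theta^2/4 .
$$
It follows that $e^2_{\widehat f}\le C(e_{g_0}^2+\theta^2)$. The complementary event contributes at most $4K^2/n$.
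\end{proof}

\begin{theorem}\label{th:upper}
Let $\mu$ be any probability measure on $I$, and let $n\ge3$ and $d\ge m$. There is an estimator $\widehat f$ with values in $\F_d$, whose construction uses only $n,d,m,s,K,L,\mu$, with the following property. If $P\le\kappa\mu^{\otimes d}$, the noise has variance at most $\sigma^2$ and $|f|\le K$, then
$$
\E\|\widehat f-f\|_P^2\le C\inf_{g\in\F_d}\|f-g\|_P^2+C\rho(n,d).
$$
In particular, the risk over $\F_d$ is at most $C\rho(n,d)$, where $C$ depends only on $m,s,K,L,\kappa,\sigma$.
\end{theorem}

\begin{proof}
Write $\rho=\rho(n,d)$. We claim that
\begin{equation}\label{net}
\log\mathcal N(\F_d,C\sqrt\rho)\le Cn\rho .
\end{equation}
If $\rho\ge1/3$, one ball suffices.

Suppose that $\rho=d^m\eta_n$. By the theorem of Kolmogorov and Tikhomirov \cite{KT}, for $r\le m$ and $a\le1$ the ball of radius $L$ of $C^s(I^r)$ is covered by $\exp(Ca^{-m/s})$ balls of radius $a$ in the supremum norm. Take $a^2=\eta_n$, so that $a^{-m/s}=n\eta_n$. Cover each ANOVA term, including the constant one, in this way. By orthogonality, two elements of $\F_d$ whose terms fall in the same balls are at squared distance at most $Cd^ma^2$. This proves \eqref{net} in this case.

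Finally, suppose that $\rho=\tau_1+\tau_2<1/3$. The function $t^{m+1}\log^{m\chi}(1/t)$ increases on $(0,1/3]$, and $\log(1/\tau_1)\ge c\log n$. Hence $\rho^{m+1}\log^{m\chi}(1/\rho)\ge c\eta_n$, which means that $\Psi_1(\rho)\le Cn\rho$. Also, $\rho\ge\tau_2$ gives $\rho^{-1-\gamma/(2s)}\log d\le n\rho$. So \eqref{net} follows from Theorem \ref{th:entropy}.

Let $\mathcal G$ be the set of centers in \eqref{net}, and define $\widehat f$ by \eqref{est}. We have $\|\cdot\|_P^2\le\kappa\|\cdot\|_\mu^2$ and $(\log n)/n\le C\eta_n\le C\rho$. Lemma \ref{lm:mom} concludes the proof.
\end{proof}

Let $\Pi_{N,m}$ be the orthogonal projection of $L^2(\mu^{\otimes d})$ on $\mathcal P_{N,m,d}$. This space is also the span of the monomials of degree at most $N$ that involve at most $m$ variables.

\begin{corollary}
For $f\in\F_d$ and $N\ge2m$, we have $\|f-\Pi_{N,m}f\|_\mu^2\le C\min\{d^mN^{-2s},\,N^{-2s/(m+1)}\}$. If moreover $P=\mu^{\otimes d}$ and $N^{2s}\ge\eta_n^{-1}\log^mn$, then the risk of the polynomial estimator $\Pi_{N,m}\widehat f$ over $\F_d$ is at most $C\rho(n,d)$.
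\end{corollary}

\begin{proof}
Let $V$ be the de la Vall\'ee Poussin mean of the Chebyshev expansion that reproduces the degree $\lfloor N/2m\rfloor$. It takes values of degree at most $N/m$, and it is an integral operator of norm at most $3$ on $C(I)$ \cite{DL}. Apply it in each variable of each entry of $F^{(r)}$. Then $\|F^{(r)}-VF^{(r)}\|_*\le C$. By Jackson's theorem, the entries of this array are bounded by $CN^{-s}$. Since $T_rVF^{(r)}\in\mathcal P_{N,m,d}$, the first claim follows from \eqref{Tr}, either by counting the entries or by Corollary \ref{cor:mixed}(ii). For the stated $N$, this bound is at most $C\min\{d^m\eta_n,\tau_1\}\le C\rho(n,d)$. It remains to note that $\|\Pi_{N,m}\widehat f-f\|_\mu^2\le\|\widehat f-f\|_\mu^2+\|f-\Pi_{N,m}f\|_\mu^2$.
\end{proof}

\section{Optimality of the estimation}

In this section, we assume that

\medskip
\noindent{\bf (A)} $P=\mu^{\otimes d}$, the measure $\mu$ dominates a positive multiple of Lebesgue measure on an interval $I_0\subset I$ of positive length, and the noise is Gaussian with variance $\sigma^2>0$.
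\medskip

Let $\mathcal R$ be the minimax risk in \eqref{main}. We call $\mathcal Q\subset\F_d$ a {\em $(\tau,H)$-packing} if $|\mathcal Q|\ge4$, $\log|\mathcal Q|\ge cH$, and
$$
\|f\|_\mu^2\le C\tau,\qquad\|f-f'\|_\mu^2\ge c\tau\qquad\mbox{for distinct }f,f'\in\mathcal Q .
$$
The existence of such a packing implies
\begin{equation}\label{fano}
\mathcal R\ge c\min\{\tau,H/n\}.
\end{equation}
Indeed, $t\mathcal Q\subset\F_d$ for $t^2=\min\{1,c'H/(n\tau)\}$. The Kullback--Leibler divergence of the law of the data under $tf$ from its law under $0$ is $nt^2\|f\|_\mu^2/(2\sigma^2)$. This is at most $\frac14\log|\mathcal Q|$ if $c'$ is small. By Fano's inequality \cite[Chapter 2]{Tsy}, every test among the elements of $t\mathcal Q$ errs with average probability at least $1/4$, and \eqref{fano} follows.

Divide $I_0$ into $N$ equal cells. On each half of the cell $\beta\in[N]$, place a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in the interior of that half. Let $\phi_\beta$ be a combination of these two bumps with $\mu$-mean zero, whose larger coefficient has modulus $1$. The $\phi_\beta$ have disjoint supports, and
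\begin{equation}\label{bumps}
|\phi_\beta|\le1,\qquad\int\phi_\beta\,d\mu=0,\qquad\int\phi_\beta^2\,d\mu\ge\frac cN,\qquad\sum_\beta\int\phi_\beta^2\,d\mu\le1 .
\end{equation}
Their derivatives of order $e\le q+1$ are bounded by $CN^e$. Consequently, any combination of the products $\phi_{\beta_1}\otimes\cdots\otimes\phi_{\beta_r}$ with coefficients in $[-1,1]$ has $C^s$ norm at most $CN^s$. We write $\phi$ for the single function obtained when $N=1$.

The first construction uses random signs, as in the Kahane--Salem--Zygmund theorem \cite{Kahane}.

\begin{lemma}\label{lm:dense}
For $m\le k\le d$ and $N\ge32$, there is a $(\tau,H)$-packing made of functions of $k$ variables, with
$$
\tau=\min\big\{k^mN^{-2s},\ (k\log^\chi N)^{-1}\big\},\qquad H=(kN)^m .
$$
\end{lemma}

\begin{proof}
Let $M=\binom kmN^m$ and $a=c_0(\tau/k^m)^{1/2}$. For $\theta\in\{-1,1\}^M$, put
$$
f_\theta(x)=a\sum_{u\subset[k],\,|u|=m}\ \sum_{\beta\in[N]^u}\theta_{u,\beta}\prod_{i\in u}\phi_{\beta_i}(x_i).
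$$
By \eqref{bumps}, the inner sums give the ANOVA terms of $f_\theta$. Their $C^s$ norms are at most $CaN^s\le L$ if $c_0$ is small.

Once the cells of $x_1,\ldots,x_k$ are fixed, $f_\theta(x)$ is a multi-affine function of $k$ numbers in $[-1,1]$. So $\|f_\theta\|_\infty/a$ is at most the largest modulus of $(2N)^k$ signed sums, each involving $\binom km$ distinct coordinates of $\theta$. By Hoeffding's inequality, at least half of the $\theta$ satisfy $\|f_\theta\|_\infty\le Ca(k^{m+1}\log N)^{1/2}$. For $m=1$, all of them satisfy $\|f_\theta\|_\infty\le ak$. In both cases, $f_\theta\in\F_d$ for at least half of the $\theta$, if $c_0$ is small.

A Hamming ball of radius $M/4$ contains a fraction at most $e^{-M/8}$ of the cube. Hence we can choose at least $e^{M/8}/2\ge e^{M/16}>4$ of these $\theta$ with mutual distances at least $M/4$. The products in the definition of $f_\theta$ are orthogonal. Thus \eqref{bumps} gives $\|f_\theta\|_\mu^2\le a^2k^m$ and $\|f_\theta-f_{\theta'}\|_\mu^2\ge ca^2MN^{-m}\ge ca^2k^m$.
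\end{proof}

The second construction is a smooth version of the decision trees used in \cite{EIS}. Here each leaf carries a dense polynomial, and the number of address variables is optimized.

\begin{lemma}\label{lm:address}
For every integer $k\ge m+1$, there is an integer $M=M(k)$ with $ck^{1+\gamma/(2s)}\le M\le Ck^{1+\gamma/(2s)}$ such that the following holds when $d\ge m+16M^2$. There is a $(1/k,\,M\log d)$-packing whose elements depend on at most $m+M$ variables each. Moreover, each element is at squared distance at least $c/k$ from every function of at most $M/2$ variables.
\end{lemma}

\begin{proof}
Choose $j\le m-1$ with $j(m+1-j)=\gamma$, and let $p=m-j\ge1$. Put
$$
a=c_0k^{-\frac{p+1}2},\qquad N=\big\lceil k^{\frac{p+1}{2s}}\big\rceil,\qquad M=kN^j .
$$
Since $j(p+1)=\gamma$, the integer $M$ has the stated size. By Hoeffding's inequality at the $2^k$ vertices of the cube, there are signs $\theta_v$ such that $g(t)=\sum_{v\subset[k],|v|=p}\theta_v\prod_{i\in v}t_i$ is bounded by $Ck^{(p+1)/2}$ on $[-1,1]^k$.

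From the variables $j+1,\ldots,d$, form $M$ disjoint blocks of size $B=\lfloor(d-j)/M\rfloor$, indexed by the pairs $(\beta,i)\in[N]^j\times[k]$. Note that $B\ge16M$, whence $\log B\ge c\log d$. Let $\omega$ select one variable $\omega(\beta,i)$ in each block, and put
$$
f_\omega(x)=a\sum_{\beta\in[N]^j}\ \prod_{l=1}^j\phi_{\beta_l}(x_l)\ g\big(\phi(x_{\omega(\beta,1)}),\ldots,\phi(x_{\omega(\beta,k)})\big).
$$
At each point, at most one $\beta$ contributes, so $\|f_\omega\|_\infty\le Cc_0$. The nonzero ANOVA terms correspond one-to-one to the pairs $(\beta,v)$. Each has order $m$, a $C^s$ norm at most $CaN^s\le Cc_0$, and a squared $L^2$ norm at least $ca^2N^{-j}$. Thus $f_\omega\in\F_d$ if $c_0$ is small. By \eqref{bumps}, $\|f_\omega\|_\mu^2\le a^2k^p=c_0^2/k$.

Suppose that there are $M/2$ or more selected variables on which a function $h$ does not depend. Each of them occurs in $\binom{k-1}{p-1}$ terms of $f_\omega$, and each term contains $p$ selected variables. So at least $\frac M{2p}\binom{k-1}{p-1}=\frac12N^j\binom kp$ terms of $f_\omega$ are absent from $h$. Therefore
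$$
\|f_\omega-h\|_\mu^2\ge ca^2k^p\ge c/k .
$$
This proves the last claim. It also applies to $h=f_{\omega'}$ when $\omega$ and $\omega'$ differ in at least $M/2$ blocks. At most $2^MB^{M/2}$ selections differ from a given one in fewer than $M/2$ blocks. A greedy choice thus gives at least $B^{M/2}2^{-M}\ge B^{M/4}\ge4$ selections, any two of which differ in at least $M/2$ blocks.
\end{proof}

\begin{theorem}\label{th:lower}
Assume (A).

(i) For all $n\ge3$ and $d\ge m$, we have $\mathcal R\ge c\rho(n,d)$. Hence \eqref{main} holds.

(ii) There are $\tau_0,C>0$ such that Theorems \ref{th:junta} and \ref{th:entropy} are sharp for $\tau\le\tau_0$ and $d\ge\tau^{-C}$. More precisely, $\log\mathcal N(\F_d,\sqrt\tau)\ge c\Psi(\tau)$, and there is $f\in\F_d$ with $\|f-f^S\|_\mu^2>\tau$ whenever $|S|\le c\tau^{-1-\gamma/(2s)}$.
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lm:dense} with
$$
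N=\big\lceil32\,n^{\frac1{2s+m}}\big\rceil,\qquad k=\min\Big\{d,\ \max\big\{m,\lceil(\eta_n\log^\chi n)^{-\frac1{m+1}}\rceil\big\}\Big\}.
$$
As $\eta_n\log n\le C$, we have $k^{m+1}\eta_n\log^\chi N\le C$. Hence $\tau$ and $H/n$ are both at least $ck^m\eta_n$, and \eqref{fano} gives
\begin{equation}\label{low1}
\mathcal R\ge c\min\{d^m\eta_n,\tau_1\}.
\end{equation}
Let $C_1$ be a large constant. If $d<C_1n^2$, then $\tau_2\le C\tau_1$, because $4s+\gamma<(m+1)(2s+m)$. In this case, \eqref{low1} is the claim. If $d\ge C_1n^2$, let $k_*=\max\{m+1,\lceil1/\tau_2\rceil\}$. Then $M(k_*)\le Cn$, so Lemma \ref{lm:address} applies. Moreover, $M(k_*)\log d/n\ge c/k_*$. By \eqref{fano},
\begin{equation}\label{low2}
\mathcal R\ge c/k_*\ge c\min\{1,\tau_2\}.
\end{equation}
It remains to note that $\rho(n,d)\le\min\{d^m\eta_n,\tau_1\}+\min\{1,\tau_2\}$.

(ii) Lemma \ref{lm:dense} with $k=\lceil(\tau\ell^\chi)^{-1}\rceil$ and $N=\lceil(\tau^{m+1}\ell^{m\chi})^{-1/(2s)}\rceil$ gives a $(\tau,\Psi_1(\tau))$-packing. Lemma \ref{lm:address} with $k=\lceil1/\tau\rceil$ gives a $(\tau,\tau^{-1-\gamma/(2s)}\log d)$-packing. Its elements are at squared distance at least $c\tau$ from the functions of at most $c\tau^{-1-\gamma/(2s)}$ variables. Both claims follow when $\tau$ is replaced by a large constant multiple of itself.
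\end{proof}

The same arguments show exactly what sparsity adds to boundedness. For $m=1$, the class below is the globally bounded sparse additive model of \cite{RWY}, with H\"older balls in place of kernel classes.

\begin{corollary}
Assume (A), and let $n\ge3$ and $m\le d_0\le d$. Consider the functions of $\F_d$ that depend on at most $d_0$ variables. Uniformly in $n,d,d_0$, the minimax risk over this class is of order
$$
\min\Big\{1,\ \min\{d_0^m\eta_n,\tau_1\}+\min\Big\{\frac{d_0\log d}n,\tau_2\Big\}\Big\}.
$$
\end{corollary}

\begin{proof}
For the upper bound, we may assume that the second inner minimum is at most $1$. Suppose first that $d_0\log d/n\le\tau_2$. Then $d_0\le2n$, and so $\rho(n,d_0)\le C\min\{d_0^m\eta_n,\tau_1\}$. It suffices to apply Lemma \ref{lm:mom} to the union, over all sets of $d_0$ variables, of the nets \eqref{net} for $\F_{d_0}$. Suppose next that $d_0\log d/n>\tau_2$, so that $d_0>\tau_2^{-1-\gamma/(2s)}\ge1/\tau_2$. If $d_0^m\eta_n<\tau_1$, then $\tau_1^{m+1}\le\eta_n$ gives $d_0\le1/\tau_1$, and thus $\tau_1\le\tau_2$. Whether or not $d_0^m\eta_n<\tau_1$, the bound $C(\tau_1+\tau_2)$ of Theorem \ref{th:upper} therefore has the required order.

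For the lower bound, \eqref{low1} holds with $d_0$ in place of $d$. This is enough when $d<C_1n^2$, because then $\log d/n\le C\eta_n$ and $\tau_2\le C\tau_1$. Otherwise, apply Lemma \ref{lm:address} with the largest integer $k\in[m+1,k_*]$ such that $m+M(k)\le d_0$. Either $k=k_*$ or $M(k)\ge cd_0$. In both cases, \eqref{fano} gives the bound $c\min\{1,\tau_2,d_0\log d/n\}$. If there is no such $k$, then $d_0\le C$. We then use the functions $c\prod_{i\in u}\phi(x_i)$ with $|u|=m$, which form a $(1,\log d)$-packing.
\end{proof}

\begin{remark}
Under (A), no estimator that is linear in $(Y_1,\ldots,Y_n)$ is consistent over $\F_d$ when $\binom dm\ge2n$. Indeed, given the design, it takes its values in a space of dimension at most $n$. The $\binom dm$ orthogonal functions $c\prod_{i\in u}\phi(x_i)$ have average squared distance at least $c(1-n/\binom dm)$ from such a space. This applies to least squares on $\mathcal P_{N,m,d}$, with or without a fixed ridge penalty.
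\end{remark}

\section{Examples}

We end with two illustrations of \eqref{main}, under (A) and with smoothness $s=2$.\\

\noindent{\bf Example 1:} Take pairwise interactions, $m=2$. The bound $d^2n^{-2/3}$ gives no information once $d\ge n^{1/3}$. The minimax risk is in fact of order
$$
\begin{cases}
d^2\,n^{-2/3}&\mbox{if }d\le n^{2/9}(\log n)^{-1/3},\\[2pt]
n^{-2/9}(\log n)^{-2/3}&\mbox{if }d\ge n^{2/9}(\log n)^{-1/3}\mbox{ and }\log d\le n^{4/9}(\log n)^{-5/3},\\[2pt]
(\log d/n)^{2/5}&\mbox{if }n^{4/9}(\log n)^{-5/3}\le\log d\le n .
\end{cases}
$$
For instance, $d=n^{1/4}$ and $d=\exp(n^{2/5})$ covariates lead to the same rate.\\

\noindent{\bf Example 2:} Table \ref{tab} lists the rates for the first four interaction orders. Its last column is the worst-case number of variables needed for a squared error $\tau$ when $d$ is large.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}\hline
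$m$&$\gamma$&$\eta_n$&$\tau_1$&$\tau_2$&number of variables\\\hline
$1$&$0$&$n^{-4/5}$&$n^{-2/5}$&$(\log d/n)^{1/2}$&$\tau^{-1}$\\
$2$&$2$&$n^{-2/3}$&$n^{-2/9}(\log n)^{-2/3}$&$(\log d/n)^{2/5}$&$\tau^{-3/2}$\\
$3$&$4$&$n^{-4/7}$&$n^{-1/7}(\log n)^{-3/4}$&$(\log d/n)^{1/3}$&$\tau^{-2}$\\
$4$&$6$&$n^{-1/2}$&$n^{-1/10}(\log n)^{-4/5}$&$(\log d/n)^{2/7}$&$\tau^{-5/2}$\\\hline
\end{tabular}
\caption{Orders of magnitude given by Theorems \ref{th:junta}, \ref{th:upper} and \ref{th:lower} for $s=2$.}
\label{tab}
\end{table}

\end{document}
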